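# Classifying the Integral Fluctuation Theorems for Heat and Information on Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which integral fluctuation theorems are enforced by the topology of a causal network. We consider exponents that are linear, with constant real coefficients, in the entropy changes of the baths and in logarithms of probabilities of the forward process. The identity is required to hold for all strictly positive finite-state dynamics on the network. We prove that it holds exactly when it comes from an acyclic backward network, built from backward transition probabilities and from conditional probabilities under interventions. For rational coefficients this can be tested in polynomial time. Interventions can be indispensable even when none appears in the exponent. For a subsystem with at least two states, we find the unique theorem of this class that gives the best bound on its entropy production. We also show that exponents without interventions yield only second laws of Shannon type, and we exhibit a valid second law that is not of this type.

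---

*Introduction.*—An integral fluctuation theorem (IFT) is an identity $\langle e^{\Phi}\rangle=1$ for a function $\Phi$ of a stochastic trajectory. By the Jensen inequality it implies a second law, $\langle\Phi\rangle\le0$. In the standard case, $-\Phi$ is the entropy production $\sigma$ [1,2]. Under feedback control, $\Phi$ also contains mutual information [3]. Ito and Sagawa [4] showed that a subsystem of any Bayesian network (BN) obeys

$$\langle e^{-\sigma+\Theta_{\rm IS}}\rangle=1,\qquad \Theta_{\rm IS}=I_{\rm fin}-I_{\rm ini}-\sum_l I^l_{\rm tr}. \tag{1}$$

The three terms are the final correlation, the initial correlation and the transfer entropy. Their form is read off from the graph.

Further relations involve the dynamic information flow [5], the backward transfer entropy [6], bipartite jump processes [7] and several subsystems at once [8,9]. Each is obtained by exhibiting a suitable exponent. To our knowledge, the converse question has not been posed: *given the network, what are all the combinations of heat and information that satisfy an IFT?*

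The closest converse that we know concerns one transition, and characterizes Bayesian retrodiction by the form of the ratio between forward and backward probabilities [10]. In algebraic statistics, normalized products of linear forms underlie the theory of rational maximum likelihood estimators [11]. There the identity holds on a whole probability simplex. Ours need only hold for the distributions on a given network, which allows additional identities.

In this Letter, we answer the question on every finite network. We treat exponents with constant coefficients whose IFT holds for all strictly positive finite-state dynamics. We then determine the best bound on $\langle\sigma\rangle$ that one such IFT can give. For exponents without interventions, we also determine all bounds obtained by adding the resulting second laws.

*Bayesian networks.*—Let $G$ be a directed acyclic graph on a set $\mathcal A$ of $n$ random variables, and let ${\rm pa}(v)$ be the set of parents of $v$. The joint distribution is $p(\mathcal A)=\prod_v\theta_v$, where $\theta_v\equiv p(v|{\rm pa}(v))$. Averages $\langle\cdots\rangle$ refer to this distribution.

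An intervention fixes a set $Z$ of variables from outside [12]. For $S$ disjoint from $Z$, it produces the probability

$$p(S|{\rm do}(Z))\equiv\sum_{\mathcal A\setminus(S\cup Z)}\ \prod_{v\notin Z}\theta_v . \tag{2}$$

We put $p(v|S,{\rm do}(Z))\equiv p(v,S|{\rm do}(Z))/p(S|{\rm do}(Z))$. These quantities become functions of a trajectory when the values on that trajectory are inserted. For $Z=\emptyset$ they are ordinary probabilities.

As in Ref. [4], a system $X$ is a chain $x_1\to\cdots\to x_N$ in $G$ such that each set $\mathcal B^{k+1}\equiv{\rm pa}(x_{k+1})\setminus\{x_k\}$ is disjoint from $X$. Except in Theorem 2, we allow several disjoint chains. The index $k$ then runs over the steps of all of them.

*Entropy production and informational quantities.*—Each step has a backward transition probability $\pi_k\equiv p_B(x_k|x_{k+1},\mathcal B^{k+1})$. The entropy change of the baths and the entropy production of one chain are [4]

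$$\Delta s^{k+1}_{\rm bath}=\ln\frac{\theta_{x_{k+1}}}{\pi_k},\qquad \sigma=\sum_{k=1}^{N-1}\Delta s^{k+1}_{\rm bath}+\ln\frac{p(x_1)}{p(x_N)} . \tag{3}$$

A *dynamics* on $G$ is a choice of finite state spaces and of strictly positive kernels $\theta_v$ and $\pi_k$.

An *informational quantity* $\Psi$ is a linear combination of the functions $\ln p(S|{\rm do}(Z))$, with real coefficients that do not depend on the dynamics. It is *observational* if only $Z=\emptyset$ occurs. Examples are stochastic entropies, transfer entropies and the mutual information $I(S_1:S_2|S_3)\equiv\ln[p(S_1|S_2,S_3)/p(S_1|S_3)]$. We consider the exponents

$$\Phi=-\sum_k\lambda_k\,\Delta s^{k+1}_{\rm bath}+\Psi,\qquad\lambda_k\in\mathbb R. \tag{4}$$

We say that $\Phi$ obeys a *universal* IFT on $G$ if $\langle e^\Phi\rangle=1$ for every dynamics on $G$. Equation (1) is universal in this sense.

In many models, $p_B$ is the forward kernel with its two states exchanged. Requiring the IFT only for such dynamics gives the same class of exponents (Supplementary Information, Sec. F).

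*Main result.*—A *backward network* is an ordering $b_1,\dots,b_n$ of $\mathcal A$ together with one kernel $\kappa_j$ for each node. Each kernel has one of two forms:

* $\kappa_j=p(b_j|S_j,{\rm do}(Z_j))$, where $S_j$ and $Z_j$ are disjoint subsets of $\{b_1,\dots,b_{j-1}\}$;
* $\kappa_j=\pi_k$, where $b_j=x_k$ and $\{x_{k+1}\}\cup\mathcal B^{k+1}\subseteq\{b_1,\dots,b_{j-1}\}$.

**Theorem 1 (Classification).** *An exponent (4) obeys a universal IFT on $G$ if and only if there is a backward network such that, for every dynamics,*

$$\Phi=\ln\frac{\kappa_1\kappa_2\cdots\kappa_n}{p(\mathcal A)}. \tag{5}$$

*In that case $\lambda_k=1$ if $\pi_k$ is one of the kernels, and $\lambda_k=0$ otherwise. Given $G$ and the list of terms of $\Phi$, with rational coefficients, one can find the backward network or decide that none exists in polynomial time.*

Any normalized distribution can be factorized by the chain rule. The content of Theorem 1 is that, in a suitable order, each factor is either a $\pi_k$ or a single conditional probability of the forward network under an intervention.

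It follows that the heat of a set $\Lambda$ of steps enters some universal IFT, with $\lambda_k\ne0$ for $k\in\Lambda$, exactly when the arrows

$$v\to x_k\qquad\big(k\in\Lambda,\ v\in\{x_{k+1}\}\cup\mathcal B^{k+1}\big) \tag{6}$$

form no directed cycle. Necessity is immediate. For sufficiency, order the nodes along these arrows and give every other node the kernel $p(v)$.

We next look for the best IFT for one system. Define

$$\mathcal R_k\equiv\{x_{k+1},\dots,x_N\}\cup\mathcal B^{k+1}\cup\cdots\cup\mathcal B^N,\qquad I^k_{\rm ret}\equiv\ln\frac{p(x_k|\mathcal R_k)}{p(x_k|x_{k+1},\mathcal B^{k+1})}.$$

The quantity $I^k_{\rm ret}$ is a conditional mutual information. It measures information on $x_k$ that bypasses step $k$ and returns to $X$ later. Put

$$\Theta^*\equiv\sum_{k=1}^{N-1}\Big[I(x_{k+1}:\mathcal B^{k+1})-I(x_k:\mathcal B^{k+1})-I^k_{\rm ret}\Big]. \tag{7}$$

**Theorem 2 (The strongest IFT).** *The IFT $\langle e^{-\sigma+\Theta^*}\rangle=1$ is universal. Fix a forward dynamics in which every $x_k$ has at least two states. Let $\Theta$ be any function of the trajectory, independent of $p_B$, such that $\langle e^{-\sigma+\Theta}\rangle=1$ for every $p_B$. Then*

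$$\langle e^{\Theta-\Theta^*}\rangle=1. \tag{8}$$

*Hence $\langle\Theta\rangle\le\langle\Theta^*\rangle$, with equality only if $\Theta=\Theta^*$. Moreover, $\min_{p_B}\langle\sigma\rangle=\langle\Theta^*\rangle+\sum_k\langle I^k_{\rm ret}\rangle$.*

The minimum in the last statement is the sum of the known one-step bounds [3]. The returning information is therefore exactly what is lost by asking for one IFT for the whole process.

Finally, we allow several IFTs to be combined. For observational $\Psi$, regard $\langle\Phi\rangle\le0$ as a linear inequality in the variables $s_k\equiv\langle\Delta s^{k+1}_{\rm bath}\rangle$ and $h(S)\equiv\langle-\ln p(S)\rangle$. We write $h(S|S')\equiv h(S\cup S')-h(S')$.

**Theorem 3 (Second laws derivable from IFTs).** *The nonnegative combinations of the inequalities $\langle\Phi\rangle\le0$, over all universal IFTs with observational $\Psi$, are exactly the nonnegative combinations of*

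$$\begin{aligned}
&\langle I(S_1:S_2|S_3)\rangle\ge0&&\text{for disjoint }S_1,S_2,S_3,\\
&\langle I(S_1:S_2|S_3)\rangle\le0&&\text{if }S_3\text{ d-separates }S_1\text{ from }S_2\text{ in }G,\\
&s_k\ge h(x_k|\mathcal B^{k+1})-h(x_{k+1}|\mathcal B^{k+1})&&\text{for every step }k.
\end{aligned} \tag{9}$$

Here d-separation is the usual graphical criterion for conditional independence [12]. We call the combinations of (9) inequalities of *Shannon type*.

*Example 1.*—Let $\mathcal C$ be the set of nodes outside $X$ that precede $x_N$ in a topological ordering of $G$. The backward network of Eq. (1) first samples $\mathcal C$ and $x_N$ from $p$. It then samples $x_{N-1},\dots,x_1$ with the kernels $\pi_k$, and the remaining nodes with their own kernels $\theta_v$. Thus $\sigma-\Theta_{\rm IS}=\sum_k\ln[p(x_k|x_{k+1},\dots,x_N,\mathcal C)/\pi_k]$. Comparison with Eq. (C1) below gives

$$\Theta^*-\Theta_{\rm IS}=\sum_kI(x_k:\mathcal C\setminus\mathcal R_k\,|\,\mathcal R_k).$$

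Now take two coupled systems with ${\rm pa}(x_{k+1})={\rm pa}(y_{k+1})=\{x_k,y_k\}$. For $k\le N-2$, the $k$th term of Eq. (7) becomes

$$I(x_{k+1}:y_{k+1})-I(x_k:y_k)-I(x_k:y_{k+1}|y_k)+I(x_{k+1}:y_k|y_{k+1}).$$

This is the combination of forward and backward transfer entropies found in Refs. [5,6]. Theorem 2 extends it to every network and proves its optimality.

*Example 2.*—Interventions cannot be removed from Theorem 1. Let $x_1$ be measured twice, with settings $y_1,y_2$ and outcomes $m_1,m_2$. The first outcome is used to choose the second setting, and both outcomes are used for feedback. The nodes $x_1$ and $y_1$ have no parents, and

$${\rm pa}(m_1)=\{x_1,y_1\},\quad{\rm pa}(y_2)=\{m_1\},\quad{\rm pa}(m_2)=\{x_1,y_2\},\quad{\rm pa}(x_2)=\{x_1,m_1,m_2\}.$$

Consider the observational quantity

$$\Theta=I(y_1:\{y_2,m_2\})-I(m_1:y_2)-I(m_1:x_1|y_1)-I(m_2:x_1|y_1,m_1,y_2).$$

Direct substitution gives

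$$p(\mathcal A)e^{-\sigma+\Theta}=p(y_2)\,p(y_1|y_2,m_2)\,p(m_1|y_1)\,p(m_2|y_1,m_1,y_2)\,p(x_2)\,\pi_1 . \tag{10}$$

This product contains the loop $y_1\to m_2\to y_1$. It is nevertheless normalized, because

$$Q\equiv p(m_1|y_1)\,p(m_2|y_1,m_1,y_2)=\sum_{x_1}\theta_{x_1}\theta_{m_1}\theta_{m_2}=p(m_2|{\rm do}(y_2))\,p(m_1|m_2,{\rm do}(y_1,y_2)).$$

With this substitution, Eq. (10) is a backward network in the order $y_2,m_2,y_1,m_1,x_2,x_1$. It performs the second measurement first. The fact that $\sum_{m_1}Q$ does not depend on $y_1$ is a Verma constraint [13]. In Sec. E we prove that no backward network with all $Z_j=\emptyset$ gives this IFT.

*Example 3.*—Let $x_1$, a memory $m$ and two further variables $y,z$ be pairwise adjacent, and let ${\rm pa}(x_2)=\{x_1,m\}$. The one-step law gives $\langle\sigma\rangle\ge-\langle I(x_1:m)\rangle$. The Zhang–Yeung inequality [14], valid for any four finite random variables, states that $2\langle I(x_1:m)\rangle$ is at most the average on the right of the next formula. Therefore

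$$\langle\sigma\rangle\ge-\tfrac12\big\langle I(y:z)+I(y:\{x_1,m\})+3I(x_1:m|y)+I(x_1:m|z)\big\rangle \tag{11}$$

for every dynamics.

This second law is not of Shannon type. To see this, use the standard test function on subsets of $\{x_1,m,y,z\}$. Let $h=2$ on single variables, $h=3$ on pairs other than $\{y,z\}$, and $h=4$ on all other nonempty sets. Let $h$ ignore $x_2$, and put $s_1=1$. All of (9) holds, since every d-separation has $\{x_2\}$ on one side. But the left side of (11) is $s_1+h(x_2)-h(x_1)=-1$, and the right side is $-1/2$. By Theorem 3, inequality (11) cannot be obtained by adding second laws from universal observational IFTs.

*Model of biological adaptation.*—The adaptation model of Ref. [4] has a memory $M$ and an output $O$, with

$${\rm pa}(m_{k+1})=\{m_k,o_k\},\qquad{\rm pa}(o_{k+1})=\{o_k,m_k,m_{k+1}\}.$$

The edge $m_k\to o_{k+1}$ represents a time delay. It has two consequences for the universal IFTs on this network.

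First, it separates the output from the memory. The pair $(o_k,m_k)$ is Markovian, so $I^k_{\rm ret}=0$ for $X=O$. The three-body inequality of Ref. [4], summed over any number of steps, thus comes from one IFT. For $X=M$ and $k\le N-2$, however,

$$I^k_{\rm ret}=I(m_k:o_{k+1}|m_{k+1},o_k).$$

This vanishes identically only if the delay edge is removed. With the delay, every universal IFT for the entropy production of $M$ falls short of the summed two-body inequality by at least $\sum_k\langle I^k_{\rm ret}\rangle$.

Second, the arrows (6) for the $k$th steps of the two systems contain the cycle $o_k\to m_k\to o_k$. Hence no informational quantity completes the total heat of $O$ and $M$ to a universal IFT. Without the delay edge there is no cycle, and such an IFT exists.

*Derivation of the main result.*—If Eq. (5) holds, summing over $b_n,\dots,b_1$ in turn gives $\langle e^\Phi\rangle=1$. For the converse, we decompose $q\equiv p(\mathcal A)e^\Phi$ into elementary factors. The decomposition is that of Tian and Pearl [15], applied to all marginals at once.

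For $L\subseteq K\subseteq\mathcal A$, put

$$F_{K,L}\equiv\sum_L\prod_{v\in K}\theta_v=p\big(K\setminus L\,\big|\,{\rm do}({\rm pa}(K)\setminus K)\big). \tag{12}$$

Its *free variables* are ${\rm fr}(K,L)\equiv(K\cup{\rm pa}(K))\setminus L$, and its *outputs* are $K\setminus L$. Every probability (2) has this form. Two rules simplify it without creating free variables.

* *Pruning.* If $\ell\in L$ has no child in $K$, delete $\ell$ from both $K$ and $L$.
* *Splitting.* Join each node of $L$ to its children in $K$. If $K_i$ are the resulting connected components, then $F_{K,L}=\prod_iF_{K_i,L\cap K_i}$.

We prune as long as possible and then split. The resulting factors and the kernels $\pi_k$ are called *prime factors*. The output of $\pi_k$ is $x_k$, and all its arguments are free. Every prime factor has an output, because $G$ is acyclic.

A *monomial on* $V\subseteq\mathcal A$ is a product $\prod_FF^{\nu_F}$ of distinct prime factors, with nonzero real exponents and with all free variables in $V$. It is *normalized* if its sum over $V$ is $1$ for every dynamics in which all nodes have the same state space. A universal IFT makes $q$ a normalized monomial on $\mathcal A$.

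Consider the factors of a monomial in which a node $v\in V$ is free. We call $v$ *removable* if these factors all have exponent one and one of the following holds.

* The only such factor is $\pi_k$, and $v=x_k$.
* They are $F_{K_i,L_i}$, where the $K_i$ are disjoint, $L_i\cap{\rm pa}(K_{i'})=\emptyset$ for $i\ne i'$, and $v\in\bigcup_iK_i$.

In the second case their product is $F_{K,L}$, with $K=\bigcup_iK_i$ and $L=\bigcup_iL_i$. Summation over $v$ turns it into $F_{K,L\cup\{v\}}$. In both cases $q'\equiv\sum_vq$ is a monomial on $V\setminus\{v\}$, and

$$q=\kappa\,q',\qquad\kappa=\pi_k\quad\text{or}\quad\kappa=\frac{F_{K,L}}{F_{K,L\cup\{v\}}}. \tag{13}$$

By Eq. (12), $\kappa$ is a kernel of the form allowed in a backward network, conditioned only on nodes in $V\setminus\{v\}$.

The central step is that *every normalized monomial on a nonempty set has a removable node* (Theorem 5 in Sec. B). To prove it, we continue the transition probabilities to complex values. If no node were removable, one configuration would produce a singularity that no other configuration could cancel.

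If $q$ is normalized, so is $q'$. We can therefore remove nodes, in any available order, until none remains. Equation (13) then yields Eq. (5). Each $\pi_k$ has exponent $\lambda_k$ in $q$, which gives the statement on $\lambda_k$.

The same procedure is the algorithm: the IFT is universal exactly when the removals never get stuck. There are at most $n$ removals. Each term of $\Phi$ and each removal contributes at most $n$ prime factors, so the running time is polynomial. This proves Theorem 1. Theorems 2 and 3 are proved in Secs. C and D.

*Conclusion.*—On any finite causal network, the universal IFTs of the form (4) are exactly those generated by backward networks with interventions. Among them, Eq. (7) gives the best bound on the entropy production of one system. The observational ones generate exactly the second laws of Shannon type.

We have not classified identities that need small state spaces, detailed balance or a continuous-time limit. Exponents containing marginals of the backward process or housekeeping heat [16], or probability currents [17], also lie outside Eq. (4).

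---

## SUPPLEMENTARY INFORMATION

### A: Independent values of diagrams

In Secs. A and B, all nodes have the state space $\{0,1,\dots,d-1\}$. A *mechanism* is one of the kernels $\theta_v$ or $\pi_k$. It has one output leg, and one input leg for each conditioning variable. The *type* of a leg is the corresponding node.

We allow complex tables $\tau(o|\iota)$, subject only to $\sum_o\tau(o|\iota)=1$ for each input $\iota$. The tables of all mechanisms form a complex affine space $\mathcal E$. The positive dynamics are a nonempty open subset of its real points.

A *diagram* $\Gamma$ consists of finitely many *boxes*, each a copy of a mechanism, and finitely many *hidden variables*, each with a type. Every leg is attached to a hidden variable of its type or to a fixed state. Every hidden variable is attached to exactly one output leg. Repeated mechanisms and directed cycles are allowed. The *value* $[\Gamma]$ is the product of the boxes, summed over the hidden variables. It is a polynomial on $\mathcal E$.

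A diagram is *prime* if it is nonempty, is connected through its hidden variables, and has every hidden variable attached to some input leg. An isomorphism is a pair of bijections, of boxes and of hidden variables, that preserves mechanisms, attachments and fixed states.

A prime factor $F$ and a configuration $\omega$ of its free variables define a prime diagram $F(\omega)$. Both $F$ and $\omega$ can be read off from this diagram, and no mechanism occurs in it twice.

The next result is an analogue, for normalized kernels, of the independence of connected subgraph densities [18].

**Theorem 4 (Independent values).** *Let $\Gamma_1,\dots,\Gamma_m$ be pairwise nonisomorphic prime diagrams with fixed states in $\{0,1\}$. Order them by increasing number of boxes, breaking ties by increasing number of hidden variables. Mark one box in each. For all sufficiently large $d$, there is an affine map from $\mathbb C^m$ to $\mathcal E$ such that the coordinate $t_j$ enters only the mechanism of the marked box of $\Gamma_j$, and*

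$$[\Gamma_j]=c_jt_j+P_j(t_1,\dots,t_{j-1}), \tag{A1}$$

*where $c_j>0$ and $P_j$ is a polynomial. In particular, the values $[\Gamma_j]$ can be prescribed arbitrarily.*

*Proof.* Let $r$ exceed the number of boxes of every $\Gamma_i$. Let $E_i$ be the group of maps $\epsilon$ from the boxes of $\Gamma_i$ to the $r$th roots of unity such that $\prod_\beta\epsilon(\beta)=1$. Among the states other than $0$ and $1$, reserve one state $*$. Reserve also one state $(i,\epsilon,u)$ for each $i$, each $\epsilon\in E_i$ and each hidden variable $u$ of $\Gamma_i$. We call the latter states *labels*.

Consider a triple $\alpha=(i,\epsilon,\beta)$, where $\beta$ is a box of $\Gamma_i$. Give each hidden variable $u$ of $\Gamma_i$ the value $(i,\epsilon,u)$, and let $o_\alpha$ and $\iota_\alpha$ be the resulting output and input of $\beta$. Put $w_\alpha=t_i\epsilon(\beta)$ if $\beta$ is marked, and $w_\alpha=\epsilon(\beta)$ otherwise. Define each mechanism by

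$$\tau(o|\iota)=\delta_{o,*}+\sum_\alpha w_\alpha\,(\delta_{o,o_\alpha}-\delta_{o,*})\,\delta_{\iota,\iota_\alpha}, \tag{A2}$$

where the sum is over the triples whose box is a copy of $\tau$. This table is normalized.

Expand $[\Gamma_j]$. A term assigns a value to each hidden variable and one summand of (A2) to each box, so that all Kronecker symbols equal one. Call a box *active* if its summand belongs to a triple. Link two active boxes if they share a hidden variable whose value is a label, and call the connected classes *clusters*.

All triples in a cluster have the same $(i,\epsilon)$. Replace $\epsilon$ by another element of $E_i$ in one cluster, both in its triples and in the labels on its legs. This gives another term with the same clusters, because inactive boxes impose no condition on their inputs. We may thus sum over $\epsilon$ separately in each cluster. The result contains the factor

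$$\sum_{\epsilon\in E_i}\prod_\beta\epsilon(\beta)^{m_\beta},$$

where $m_\beta$ is the number of boxes in the cluster that are assigned to $\beta$. This character sum vanishes unless all $m_\beta$ are congruent modulo $r$. Since $0\le m_\beta<r$, they must then be equal and positive. A surviving cluster with index $i$ therefore uses every box of $\Gamma_i$.

Suppose that a surviving term has a cluster with index $i\ge j$. By the ordering, the cluster is all of $\Gamma_j$, and its boxes correspond bijectively to those of $\Gamma_i$. No hidden variable has the value $*$, because each is an input of an active box. Hence every leg of $\Gamma_j$ carries the same state as the corresponding leg of $\Gamma_i$.

In particular, each label $(i,\epsilon,u)$ is the value of a hidden variable of $\Gamma_j$. By the ordering, $\Gamma_j$ has no more hidden variables than $\Gamma_i$, so the hidden variables also correspond bijectively. The term is therefore an isomorphism, and $i=j$.

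Conversely, each automorphism of $\Gamma_j$ and each $\epsilon\in E_j$ contribute $t_j$. This proves (A1) with $c_j=|E_j|\,|{\rm Aut}\,\Gamma_j|$. $\square$

Apply Theorem 4 to the diagrams $F(0)$ of all prime factors. Their differentials are independent at one point of $\mathcal E$, and hence at some positive dynamics. It follows that *the exponents of a monomial are uniquely determined by its values on all dynamics*.

### B: Existence of a removable node

A factor of a monomial is *regular* if its exponent is a positive integer, and *singular* otherwise.

**Theorem 5 (Removable node).** *A normalized monomial $q$ on $V\ne\emptyset$ has a removable node $v$ with one of the following properties.*

*(i) The node $v$ is free in only one factor.*

*(ii) The factors in which $v$ is free have product $F_{K,L}$, and $q$ has a singular factor $F_{K^*,L^*}$ with $K\subseteq K^*$ and $L\subseteq L^*$. Moreover, every child in $K^*$ of a node of $L$ lies in $K$.*

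*Proof.* *Step 1: counting outputs.* Let $e_v$ be the sum of the exponents of the factors that have $v$ as an output. Take $d\ge2$, and let every mechanism with output $v$ be a distribution $\mu_v$ that ignores its inputs. Normalization gives

$$\prod_{v\in V}\sum_\xi\mu_v(\xi)^{e_v}=1 .$$

Each sum must be independent of $\mu_v$. Strict convexity or concavity excludes $e_v\notin\{0,1\}$, and $e_v=0$ would contribute a factor $d$. Thus $e_v=1$ for all $v\in V$.

*Step 2: the diagram of the regular factors.* Let $F_1,\dots,F_s$ be the singular factors, with exponents $\nu_1,\dots,\nu_s$. Let $W$ be the union of their sets of free variables, and put $U=V\setminus W$. By Step 1, each node of $U$ is an output of exactly one factor, and that factor has exponent one.

For a configuration $\omega$ of $W$, build a diagram $D(\omega)$ as follows. Take $\nu_F$ copies of each regular factor $F$, each with its own hidden variables. For each $v\in U$, attach all free legs of type $v$ to one new hidden variable. Attach the other free legs to the states given by $\omega$. Normalization now reads

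$$\sum_\omega[D(\omega)]\prod_{i=1}^s[F_i(\omega)]^{\nu_i}=1 . \tag{B1}$$

If the hidden variable of some $v\in U$ is attached to no input leg, then $v$ is removable and (i) holds. We may therefore assume that all connected components of $D(0)$ are prime.

Suppose that a component is isomorphic to some $F_i(0)$. It must contain the hidden variable of some $v\in U$. Otherwise it would be the diagram of one regular factor, and a diagram determines its factor. The singular factor thus has hidden variables, so it has the form $F_{K^*,L^*}$.

In its diagram no $\pi_k$ occurs, no mechanism occurs twice, and all legs of any type $\ell\in L^*$ share one hidden variable. All copies of the factors in which $v$ is free lie in this component. These factors therefore have exponent one and are of the form $F_{K_a,L_a}$, with disjoint $K_a\subseteq K^*$ and with $L_a\subseteq L^*$. The hidden variables of $L_a$ belong to that factor alone, so their children in $K^*$ lie in $K_a$. By Step 1, $v$ is an output of one of these factors. Hence $v$ is removable and (ii) holds.

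It remains to derive a contradiction when no component of $D(0)$ is isomorphic to any $F_i(0)$. If $s=0$, then $D(0)$ is nonempty, and (B1) says that $[D(0)]=1$ on all of $\mathcal E$. Theorem 4 makes one component vanish, which is a contradiction. Assume from now on that $s\ge1$.

*Step 3: isolating one configuration.* Put $\zeta_i=[F_i(0)]$. Let $\mathcal N$ consist of the components of $D(0)$ and of the diagrams $F_i(\omega)$ in which some fixed state is nonzero. No member of $\mathcal N$ is isomorphic to any $F_i(0)$. We claim that, for large $d$, there is a point of $\mathcal E$ at which

$$\zeta_1=\cdots=\zeta_s=0,\qquad{\rm d}\zeta_1,\dots,{\rm d}\zeta_s\ \text{are independent},\qquad[\Gamma]\ne0\ \text{ for all }\Gamma\in\mathcal N. \tag{B2}$$

Order the mechanisms as $\tau_1,\tau_2,\dots$. Let $J_l$ be the set of indices $i$ for which $\tau_l$ is the last mechanism occurring in $F_i$. For $i\in J_l$, the function $\zeta_i$ is affine in $\tau_l$, with coefficients polynomial in the earlier mechanisms. Let $Y\subseteq\mathcal E$ be the set on which, for every $l$, these affine functions vanish and have linearly independent linear parts.

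Impose these conditions on $\tau_1,\tau_2,\dots$ in turn. At each stage we pass to a Zariski open subset of the previous variety, and then to a bundle of affine spaces over it. Hence $Y$ is irreducible if it is nonempty. On $Y$ the differentials ${\rm d}\zeta_i$ are independent, because their matrix is block triangular. Also, $Y$ is invariant under permutations of the nonzero states of any one node.

We show that each $\Gamma\in\mathcal N$ is nonzero somewhere on $Y$. By the invariance, we may assume that its fixed states lie in $\{0,1\}$. This leaves a finite list of diagrams that does not depend on $d$, so one large $d$ serves for all of them.

Apply Theorem 4 to $F_1(0),\dots,F_s(0)$ and $\Gamma$, marking the last mechanism of each $F_i$. Choose $t$ so that all $\zeta_i$ vanish and $[\Gamma]=1$. The parameters belonging to $J_l$ move only $\tau_l$. By (A1), the derivatives of the $\zeta_i$, $i\in J_l$, with respect to these parameters form an invertible triangular matrix. The chosen point therefore lies in $Y$.

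An irreducible variety is not a finite union of proper closed subsets. This proves (B2).

*Step 4: the singularity.* By (B2) and the implicit function theorem, there is a holomorphic map from a small polydisc in $\mathbb C^s$ into $\mathcal E$ along which $\zeta_1,\dots,\zeta_s$ are the coordinates and no member of $\mathcal N$ vanishes.

The subset of $\mathcal E$ on which no $[F_i(\omega)]$ vanishes is connected. Identity (B1) holds in a complex neighborhood of a positive dynamics. We continue it analytically within this subset to the points of the polydisc with all $\zeta_i>0$, and obtain

$$\sum_\omega f_\omega(\zeta)\prod_{i\in J(\omega)}\zeta_i^{\nu_i}=1 . \tag{B3}$$

Here $J(\omega)$ is the set of $i$ such that $\omega$ vanishes on all free variables of $F_i$. The functions $f_\omega$ are holomorphic on the polydisc, and they absorb the constant phases due to the choice of branches. By (B2), $f_0(0)\ne0$.

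Expand the $f_\omega$ in Taylor series. The monomial $\zeta_1^{\nu_1}\cdots\zeta_s^{\nu_s}$ arises from $\omega=0$, with coefficient $f_0(0)$. For $\omega\ne0$, the definition of $W$ gives an index $i\notin J(\omega)$. That term contains only nonnegative integer powers of $\zeta_i$, whereas $\nu_i$ is not a nonnegative integer. The right side of (B3) cannot cancel this monomial either.

Finally, set $\zeta_i=\rho^{\,a_i}$ with $a_i>0$. Avoiding countably many hyperplanes, we choose $(a_i)$ so that distinct monomials give distinct powers of $\rho$. The difference of the two sides of (B3) becomes an absolutely convergent series in real powers of $\rho$, with finitely many exponents below any bound. It has a nonzero coefficient, yet it vanishes for all small $\rho>0$. This is impossible, since its lowest nonzero term dominates as $\rho\to0$. $\square$

### C: The strongest fluctuation theorem

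*Proof of Theorem 2.* The Bayes rule and Eq. (3) give

$$\sigma=\sum_k\Big[\ln\frac{p(x_k|x_{k+1},\mathcal B^{k+1})}{\pi_k}+I(x_{k+1}:\mathcal B^{k+1})-I(x_k:\mathcal B^{k+1})\Big].$$

The average of each first term is a conditional relative entropy. It is nonnegative and vanishes for $\pi_k=p(x_k|x_{k+1},\mathcal B^{k+1})$. This proves the formula for $\min_{p_B}\langle\sigma\rangle$. The same expression gives

$$e^{-\sigma+\Theta^*}=\prod_{k=1}^{N-1}\frac{\pi_k}{p(x_k|\mathcal R_k)} . \tag{C1}$$

A similar retrospective decomposition is used for autoregressive models in Ref. [19]. Given $\mathcal R_k$, the $k$th factor has conditional mean one, and all later factors are fixed. Averaging successively for $k=1,2,\dots$ proves the IFT.

Now let $\Theta$ be as in the theorem. Write $p(\mathcal A)e^{-\sigma+\Theta}=w\prod_k\pi_k$, where $w$ does not depend on $p_B$. We claim that

$$\sum_{\mathcal A}w\prod_k\rho_k(x_k|\mathcal R_k)=1 \tag{C2}$$

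for all conditional distributions $\rho_k$. The argument resembles the derivation of the causality conditions for combs [20].

Let $w_1$ be the sum of $w$ over all variables outside $\{x_1\}\cup\mathcal R_1$. Let $\delta w$ be the difference of its values at two states of $x_1$. Fix the values of $x_2$ and $\mathcal B^2$, and shift a small weight of $\pi_1(\cdot|x_2,\mathcal B^2)$ from one of these states to the other. The hypothesis gives

$$\sum\delta w\prod_{k\ge2}\pi_k=0,$$

where the sum is over the variables of $\mathcal R_1$ that are not yet fixed.

For the fixed value of $x_2$, the numbers $\pi_2(x_2|x_3,\mathcal B^3)$ vary independently in $(0,1)$, because $x_2$ has at least two states. The sum is linear in them, so the coefficient of each vanishes. We may thus fix $x_3$ and $\mathcal B^3$ as well and drop $\pi_2$. Repeating this fixes all of $\mathcal R_1$ and gives $\delta w=0$.

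Hence $w_1$ does not depend on $x_1$, and $\sum_{x_1}w_1\rho_1=\sum_{x_1}w_1\pi_1=w_1$. The function $w_1$ on $\mathcal R_1$ therefore satisfies the same hypothesis for the chain $x_2,\dots,x_N$. Induction proves (C2).

By (C1), choosing $\rho_k=p(x_k|\mathcal R_k)$ in (C2) gives Eq. (8). The remaining statements follow from the strict convexity of the exponential. $\square$

### D: Second laws of Shannon type

A set $T$ is *ancestral* if it contains the parents of all its nodes. Call a pair $(K,L)$ *closed* if there is an ancestral set $T\supseteq K$ such that every child in $T$ of a node of $L$ lies in $K$.

Pruning turns a marginal $p(S)$ into $F_{T,T\setminus S}$, where $T$ is the smallest ancestral set containing $S$. Splitting preserves closedness, with the same $T$. Thus *all prime factors of ordinary marginals are closed*.

*Proof of Theorem 3.* The three lines of (9) come from universal IFTs. Their exponents are, respectively, $-I(S_1:S_2|S_3)$, the identically vanishing $I(S_1:S_2|S_3)$, and $\ln[\pi_k/p(x_k|x_{k+1},\mathcal B^{k+1})]$.

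Conversely, let $\Phi$ obey a universal IFT with $\Psi=\sum_Sc_S\ln p(S)$. By the Farkas lemma, it suffices to show that

$$\sum_k\lambda_ks_k+\sum_Sc_Sh(S)\ge0 \tag{D1}$$

for all real numbers $s_k$ and $h(S)$ that satisfy (9), with $h(\emptyset)=0$. The first line of (9) says that further conditioning cannot increase $h(\cdot|\cdot)$.

Define

$$g(K,L)\equiv\sum_{v\in K}h(v|{\rm pa}(v))-h\big(L\,|\,{\rm fr}(K,L)\big).$$

For prime factors, put $H(F_{K,L})\equiv g(K,L)$ and $H(\pi_k)\equiv s_k+h(x_{k+1}|x_k,\mathcal B^{k+1})$. Extend this to monomials by $H(\prod F^{\nu_F})\equiv\sum\nu_FH(F)$. The last line of (9) becomes

$$H(\pi_k)\ge h(x_k|x_{k+1},\mathcal B^{k+1}). \tag{D2}$$

We need two facts.

(a) *For every pair, $H(F_{K,L})\le g(K,L)$.* Suppose that pruning $\ell$ gives $(K',L')$. We have ${\rm fr}(K',L')\subseteq{\rm fr}(K,L)$ and ${\rm pa}(\ell)\subseteq L'\cup{\rm fr}(K,L)$. Hence

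$$h(L|{\rm fr}(K,L))\le h(L'|{\rm fr}(K',L'))+h(\ell|{\rm pa}(\ell)).$$

For splitting, we likewise have $h(L|{\rm fr}(K,L))\le\sum_ih(L_i|{\rm fr}(K_i,L_i))$. Neither rule increases the total of $g$.

(b) *Equality holds if $(K,L)$ is closed and admits no pruning.* Let $T$ be as in the definition. For each component, the parents of $L_i$, its children in $T$ and their parents all lie in $L_i\cup{\rm fr}(K_i,L_i)$. So ${\rm fr}(K_i,L_i)$ d-separates $L_i$ from the rest of $T$. The chain rule then gives

$$h(L|{\rm fr}(K,L))\ge\sum_ih(L_i|T\setminus L_i)=\sum_ih(L_i|{\rm fr}(K_i,L_i)),$$

which is the reverse of the inequality for splitting.

For ancestral $T$, d-separation gives $h(T)=\sum_{v\in T}h(v|{\rm pa}(v))$. Together with (b), this yields $H(p(S))=h(S)$. Thus (D1) is the statement $H(q)\ge h(\mathcal A)$ for $q=p(\mathcal A)e^\Phi$.

Remove the nodes one at a time, always choosing a node supplied by Theorem 5. Initially all factors other than the $\pi_k$ are closed. A removal deletes factors and adds positive integers to exponents, so it creates no new singular factor. Every singular factor $F_{K^*,L^*}$ that appears is therefore closed.

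We claim that each removal of $v$ from the current set $V$ lowers $H$ by at least $h(v|V\setminus\{v\})$. If $\kappa=\pi_k$, this follows from (D2). Otherwise we have $H(F_{K,L})=g(K,L)$. In case (i) this is the definition. In case (ii) the pair $(K,L)$ is closed, with the same $T$ as $(K^*,L^*)$, and admits no pruning, so (b) applies. By (a), the decrease is at least

$$g(K,L)-g(K,L\cup\{v\})=h\big(v\,|\,{\rm fr}(K,L)\setminus\{v\}\big)\ge h(v|V\setminus\{v\}).$$

Summing over all removals gives $H(q)\ge h(\mathcal A)$. $\square$

### E: Necessity of interventions in Example 2

The monomial (10) has the prime factorization

$$q=\frac{p(y_1)\;p(y_2)\;p(y_2,m_2|y_1)\;Q}{p(y_2,m_2)}\;p(x_2)\;\pi_1 .$$

Suppose that $q=\kappa_1\cdots\kappa_6$ for a backward network with all $Z_j=\emptyset$. The kernel $\pi_1$ must occur, so $x_1$ comes after $x_2$, $m_1$ and $m_2$.

Let $b_j$ be the last of $y_1,m_1,y_2,m_2$ in the ordering. The product $\kappa_1\cdots\kappa_j$ is the sum of $q$ over the later nodes. It therefore equals $q$, possibly with $\pi_1$ or $p(x_2)\pi_1$ deleted.

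By the uniqueness of exponents (Sec. A), the factors of this product in which $b_j$ is free all come from the single marginal $p(b_j,S_j)$. They have exponent one and share no mechanism. This excludes $y_2$ and $m_2$, which occur in the denominator. It also excludes $y_1$, since $Q$ and $p(y_2,m_2|y_1)$ share $\theta_{x_1}$.

Thus $b_j=m_1$, and $x_1$ has already been summed out. The product $\kappa_1\cdots\kappa_{j-1}$ then contains the prime factor

$$\sum_{m_1}Q=F_{\{x_1,m_2\},\{x_1\}} .$$

This factor is not closed, because $m_1$ is both a child of $x_1$ and an ancestor of $m_2$. By Sec. D, it cannot occur in a product of ordinary conditional probabilities. This is a contradiction.

### F: Equal forward and backward kernels

Call a dynamics *symmetric* if the nodes of each chain share one state space and

$$p_B(x_k=\xi\,|\,x_{k+1}=\xi',\mathcal B^{k+1})=p(x_{k+1}=\xi\,|\,x_k=\xi',\mathcal B^{k+1}).$$

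This is the choice of $p_B$ made for the adaptation model in Ref. [4].

**Theorem 6 (Symmetric dynamics suffice).** *If an exponent (4) satisfies $\langle e^\Phi\rangle=1$ for every symmetric dynamics on $G$, then its IFT is universal.*

*Proof.* Take any dynamics in which all nodes have the same state space. Attach a bit $\gamma_k$ to each chain node $x_k$, and call it *correct* if $\gamma_k\equiv k\pmod 2$. Let $\gamma_1$ be correct with probability $1-\varepsilon$, and let each step flip the bit with probability $1-\varepsilon$.

In step $k$, update the original state with the table $\theta_{x_{k+1}}$ if the input bit equals $k$ modulo $2$, and with the table $\pi_k$ otherwise. The bits have no other effect. Choose the backward kernels so that this enlarged dynamics is symmetric, and let $q_\varepsilon$ be its value of $p(\mathcal A)e^\Phi$.

On configurations with all bits correct, the probabilities (2) and the backward kernels converge to those of the original dynamics as $\varepsilon\to0$. Hence $q_\varepsilon\to q$ there.

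The bits alone also form a symmetric dynamics, in which the other nodes have one state. Its monomial $q^{\rm bit}_\varepsilon$ sums to one by hypothesis, and tends to one on the correct configuration. It therefore tends to zero on all other configurations.

Each probability (2) and each backward kernel of the enlarged dynamics lies between $c$ and $1$ times its counterpart for the bits, with $c>0$ independent of $\varepsilon$. Thus $q_\varepsilon\le Cq_\varepsilon^{\rm bit}$ for a constant $C$, and incorrect configurations do not contribute in the limit. From $\sum q_\varepsilon=1$ we obtain $\sum q=1$.

So $q$ is a normalized monomial. The derivation in the main text then gives Eq. (5), and the IFT is universal. $\square$
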